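# SHARP OSCILLATION BOUNDS FOR COMPOSITE VISCOSITY APPROXIMATION METHODS WITH VANISHING POWER WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite viscosity method of Ceng, Petruşel and Yao converges strongly to a common solution even when some mappings enter with vanishing weights. We determine how irregular this convergence can be when the viscosity coefficient is $n^{-a}$, the vanishing weights are $n^{-b_i}$ with $0<b_i<a<1$, and the other parameters are constant. Let $b$ be the least $b_i$. In the worst case over normalized solvable problems in Hilbert spaces of all dimensions, the length of the first $n$ iterates and their number of fluctuations of a small fixed size have exact order $n^{(a-b)/2}$. The number of times they approach the solution and leave it again has exact order $n^{\min\{(a-b)/2,\,1-a\}}$. Iterates that stay close to the solution from a large time $m$ to $2m$ can still leave it at a time of order $m^2$, but not later. Two orthogonal matrices, depending on $n$, suffice for each lower bound.

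2020 *Mathematics Subject Classification.* 47J26, 47H09, 47J20, 65K15.

*Key words and phrases.* Viscosity approximation, nonexpansive mapping, asymptotic regularity, fluctuation, lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the metric projection, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$. An operator $A:C\to H$ is $\nu$-inverse strongly monotone, where $\nu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. For bifunctions $F,h:C\times C\to\mathbf R$, we write $\mathrm{EP}(F,h)$ for the set of $x\in C$ with $F(x,y)+h(x,y)\ge0$ for all $y\in C$.

Given a nonexpansive $T:C\to C$ and a $\rho$-contraction $f:C\to C$, the viscosity method, which goes back to Halpern [6] and Moudafi [14], reads
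$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.\tag{1.1}$$
Yao, Liou and Marino [18] inserted a second nonexpansive mapping with a weight tending to zero. Marino, Muglia and Yao [13] allowed finitely many nonexpansive mappings $S_1,\dots,S_N:C\to C$ and an equilibrium problem. Adding a step of Jung [8], Ceng, Petruşel and Yao [3] arrived at the scheme
$$\begin{cases}F(u_n,y)+h(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\ y_{n,0}=u_n,\qquad y_{n,i}=\beta_{n,i}S_iu_n+(1-\beta_{n,i})y_{n,i-1},\quad i=1,\dots,N,\\ y_n=\alpha_nf(y_{n,N})+(1-\alpha_n)TP_C(y_{n,N}-\lambda_nAy_{n,N}),\\ x_{n+1}=(1-\beta_n)y_n+\beta_nTP_C(y_n-\lambda_nAy_n).\end{cases}\tag{1.2}$$
Put $\Omega=\mathrm{Fix}(T)\cap\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{EP}(F,h)\cap\mathrm{VI}(C,A)$. If $\Omega\ne\emptyset$, let $x^*$ be the unique fixed point of $P_\Omega f$. The simplest case of their theorem on vanishing weights is the following.

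**Theorem 1.1** ([3, Theorem 3.13]). *Let $\Omega\neq\emptyset$, $N=1$, $r_n=r>0$, $\lambda_n=\lambda\in(0,2\nu)$, $\beta_n=\beta\in(0,1)$, and let $F,h$ be as in [3, Lemma 2.3]. Let $\alpha_n,\beta_{n,1}\in(0,1)$ satisfy $\sum\alpha_n=\infty$, $\beta_{n,1}\to0$, $\alpha_n/\beta_{n,1}\to0$ and*
$$|\alpha_n-\alpha_{n-1}|+|\beta_{n,1}-\beta_{n-1,1}|=o(\alpha_n\beta_{n,1}),\qquad|\beta_{n,1}^{-1}-\beta_{n-1,1}^{-1}|=O(\alpha_n).$$
*Then $x_n\to x^*$ strongly.*

Results of this kind have no uniform rate of convergence, but they often have other quantitative forms. For (1.1) with suitable $\alpha_n$, the steps and residuals are $O(1/n)$, by Sabach and Shtern [15]; see Lieder [12] for a tight constant. Uniform rates of metastability are given in [9, 10]. For linear $T$, constant $f$ and harmonic coefficients, (1.1) produces ergodic averages, and much more is true.

**Theorem 1.2** (Jones, Ostrovskii and Rosenblatt [7]; see also [1]). *If $T$ is linear and nonexpansive on $H$ and $\bar x_n=\frac1n\sum_{k<n}T^kx$, then $\sum_j\|\bar x_{n_{j+1}}-\bar x_{n_j}\|^2\le625\|x\|^2$ for every increasing sequence $\{n_j\}$.*

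In particular, the number of jumps of size $\varepsilon$ is bounded independently of $T$. Less is known when there are several vanishing parameters. Shafiei, Kungurtsev and Mareček [16] obtain rates for a related proximal-gradient scheme under error bounds or affine structure. Sulaver [17] finds sharp thresholds for convergence when a resolvent parameter vanishes.

In this paper, we show that Theorem 1.1 has no strengthening like Theorem 1.2, even for linear isometries, and we find the exact extent of the failure. Let $\alpha_n=n^{-a}$, let the vanishing weights be $n^{-b_i}$ with $0<b_i<a<1$, and keep the other parameters constant. Let $b$ be the least of these $b_i$ and $\gamma=(a-b)/2$. Over problems with $\Omega\neq\emptyset$, scaled to the unit ball about $x^*$ and of unrestricted dimension, the worst cases are as follows.

| Quantity | Exact order |
|---|---|
| largest step between times $\lfloor n/2\rfloor$ and $n$ | $n^{\gamma-1}$ |
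| length of the path up to time $n$ | $n^\gamma$ |
| number of jumps of a small fixed size up to time $n$ | $n^\gamma$ |
| number of passages from near $x^*$ to near the unit sphere | $n^{\min\{\gamma,1-a\}}$ |
| latest departure from $x^*$ after a close stay during $[m,2m]$ | $m^2$ |

The examples rest on one observation. A rotation through a small angle moves points to first order in the angle, whereas averaging it with the identity reduces norms only to second order. Two rotations with different weights can therefore cancel at many prescribed times before the iteration detects that their only common fixed point is the origin.

The first-order versus second-order effect also drives the examples in [17], and spurious solutions of a fixed combination of monotone problems appear in [5]. The matrices we use to produce many cancellations are those of the Demkov–Osherov level-crossing model [4], and Lemma 3.6 is a damped, weakly coupled form of the Landau–Zener transition [19]. All estimates needed for them are proved below.

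## 2. Preliminaries

For $r>0$ and $x\in C$, let $T_rx$ be the point $z\in C$ with $F(z,y)+h(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. We assume of $F$ and $h$ only that $T_r$ is well defined and firmly nonexpansive, that $\mathrm{Fix}(T_r)=\mathrm{EP}(F,h)$, and that
$$\|T_{r'}x-T_rx\|\le|1-r'/r|\,\|x-T_rx\|.\tag{2.1}$$
This holds under the hypotheses of [3], by Lemmas 2.3 and 2.4 there. Our examples have $F=h=0$, which satisfies those hypotheses.

We use the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and, for convex weights $w_i$, the identity
$$\Big\|\sum_iw_iz_i\Big\|^2=\sum_iw_i\|z_i\|^2-\sum_{i<j}w_iw_j\|z_i-z_j\|^2.\tag{2.2}$$

**Lemma 2.1** (see [2]). (i) *If $V:C\to C$ is nonexpansive, $z_j\rightharpoonup z$ and $z_j-Vz_j\to0$, then $Vz=z$.*

(ii) *If $0<\lambda<2\nu$, then $Q=P_C(I-\lambda A)$ is nonexpansive, $\mathrm{Fix}(Q)=\mathrm{VI}(C,A)$, and*
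$$\|Qx-z\|^2\le\|x-z\|^2-\big(1-\tfrac\lambda{2\nu}\big)\|x-Qx\|^2,\quad\forall x\in C,\ z\in\mathrm{Fix}(Q).$$

In the next two lemmas $\alpha_k=k^{-a}$ with $0<a<1$.

**Lemma 2.2.** *Let $0<\mu\le1$, $\zeta\ge0$, $n\ge4$, $\psi_k\in[0,1]$ and $s_k\in[0,4]$. Suppose that, for $n/2\le k<n$,*
$$0\le\sigma_k\le\psi_k-\psi_{k+1}+5\alpha_k,\qquad s_{k+1}\le(1-\mu\alpha_k)s_k+\zeta\sigma_k.$$
*Then $s_n\le K(\zeta+n^{-2})$, where $K$ depends only on $a$ and $\mu$.*

*Proof.* Put $l=\lceil n/2\rceil$ and $\pi_k=\prod_{j=k+1}^{n-1}(1-\mu\alpha_j)$. Then
$$s_n\le4\pi_{l-1}+\zeta\sum_{k=l}^{n-1}\pi_k\sigma_k,\qquad \pi_{l-1}\le\exp(-\mu\lfloor n/2\rfloor n^{-a})\le Kn^{-2}.$$
Since $\pi_k-\pi_{k-1}=\mu\alpha_k\pi_k$, we have $\sum\pi_k\alpha_k\le1/\mu$. Since $\pi_k$ increases to $1$, summation by parts gives $\sum\pi_k(\psi_k-\psi_{k+1})\le1$. □

**Lemma 2.3.** (i) *Let $x_{k+1}=\Phi_kx_k$, where $\Phi_k$ is a $(1-\alpha_k)$-contraction of $H$. If $\|z_{k+1}-\Phi_kz_k\|\le\zeta\alpha_k$ for $l\le k<n$, then*
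$$\|x_n-z_n\|\le\exp\Big(-\sum_{k=l}^{n-1}\alpha_k\Big)\|x_l-z_l\|+\zeta.$$

(ii) *Let $G(t)$ be a continuous Hermitian matrix function and $e_0$ a vector. If $\dot v=e_0-v-\mathrm iGv$ and $\|\dot z-e_0+z+\mathrm iGz\|\le\zeta$ on $[t_0,t]$, then*
$$\|v(t)-z(t)\|\le \mathrm e^{t_0-t}\|v(t_0)-z(t_0)\|+(1-\mathrm e^{t_0-t})\zeta.$$

*Proof.* Part (i) follows by induction. Part (ii) follows by variation of constants, because the propagator of $-\mathrm iG(t)$ is unitary. □

## 3. Main results

We consider (1.2) for $n\ge2$, starting from $x_2\in C$, where

- $\alpha_n=n^{-a}$ with $0<a<1$;
- for each $i$, either $\beta_{n,i}=n^{-b_i}$ with $0<b_i<a$, or $\beta_{n,i}$ is a constant in $(0,1)$, in which case we put $b_i=0$;
- at least one $b_i$ is positive;
- $r_n=r>0$, $\lambda_n=\lambda\in(0,2\nu)$ and $\beta_n=\beta\in[0,1)$.

These assumptions are in force in Sections 3 and 4. Set
$$b=\min\{b_i:b_i>0\},\qquad\gamma=\frac{a-b}2,\qquad\theta=\frac{a-\max_ib_i}2.$$
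The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on the parameters above and on $N,\nu,\rho$.

A *problem* is a choice of $H,C,F,h,A,T,S_i,f,x_2$ with $\Omega\ne\emptyset$. It is *normalized* if $B=\{x\in C:\|x-x^*\|\le1\}$ contains $x_2$ and $f(B)$. Every problem becomes normalized when the unit of length is at least $\max\{\|x_2-x^*\|,\|f(x^*)-x^*\|/(1-\rho)\}$. In proofs we translate so that $x^*=0$.

Let $\ell(n)=\sum_{k=2}^{n-1}\|x_{k+1}-x_k\|$. Consider families of indices $2\le k_1<l_1\le k_2<l_2\le\dots\le k_p<l_p\le n$.

- The number of *fluctuations* $\mathrm{Fl}_\varepsilon(n)$ is the largest $p$ for which one can have $\|x_{k_j}-x_{l_j}\|\ge\varepsilon$ for all $j$.
- For $0<\varepsilon<\frac12$, the number of *relapses* $\mathrm{Rel}_\varepsilon(n)$ is the largest $p$ for which one can have $\|x_{k_j}-x^*\|\le\varepsilon$ and $\|x_{l_j}-x^*\|\ge1-\varepsilon$ for all $j$.

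Put $U=TQ$, $M=(1-\beta)I+\beta U$ and
$$W_n=w_{n,0}I+\sum_{i=1}^Nw_{n,i}S_i,\qquad w_{n,0}=\prod_{j=1}^N(1-\beta_{n,j}),\qquad w_{n,i}=\beta_{n,i}\prod_{j>i}(1-\beta_{n,j}).$$
Then $w_{n,0}\ge c$ and $cn^{-b_i}\le w_{n,i}\le n^{-b_i}$. The scheme becomes
$$u_n=T_rx_n,\quad q_n=W_nu_n,\quad p_n=Uq_n,\quad y_n=\alpha_nf(q_n)+(1-\alpha_n)p_n,\quad x_{n+1}=My_n.\tag{3.1}$$
We write $x_{n+1}=\Phi_nx_n$. The mapping $\Phi_n$ is a $(1-(1-\rho)\alpha_n)$-contraction. In a normalized problem all the points in (3.1) lie in $B$.

**Lemma 3.1.** *For a normalized problem with $x^*=0$, put $\sigma_n=\alpha_n+\|x_n\|^2-\|Mp_n\|^2$. Then*
$$\alpha_n\le\sigma_n\le\|x_n\|^2-\|x_{n+1}\|^2+5\alpha_n\tag{3.2}$$
*and*
$$\|x_n-u_n\|^2+\sum_{i=1}^Nw_{n,i}\|u_n-S_iu_n\|^2+\|q_n-Qq_n\|^2+\|p_n-Mp_n\|^2\le K\sigma_n.\tag{3.3}$$

*Proof.* Firm nonexpansivity, (2.2) and Lemma 2.1 give
$$\begin{aligned}\|u_n\|^2&\le\|x_n\|^2-\|x_n-u_n\|^2,\\ \|q_n\|^2&\le\|u_n\|^2-w_{n,0}\textstyle\sum_{i\ge1}w_{n,i}\|u_n-S_iu_n\|^2,\\ \|p_n\|^2&\le\|q_n\|^2-(1-\tfrac\lambda{2\nu})\|q_n-Qq_n\|^2,\\ \|Mp_n\|^2&\le\|p_n\|^2-\beta(1-\beta)\|p_n-Up_n\|^2.\end{aligned}$$
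Adding these and using $p_n-Mp_n=\beta(p_n-Up_n)$, we get (3.3) and $\sigma_n\ge\alpha_n$. Finally $\|x_{n+1}-Mp_n\|\le\|y_n-p_n\|\le2\alpha_n$, so $\|x_{n+1}\|^2\le\|Mp_n\|^2+4\alpha_n$. □

By (3.2), Lemma 2.2 applies to these $\sigma_k$ with $\psi_k=\|x_k\|^2$.

**Lemma 3.2.** *For every normalized problem, $\|x_{n+1}-x_n\|\le Kn^{\gamma-1}$.*

*Proof.* For $i\ge1$, the difference $|w_{k+1,i}-w_{k,i}|$ is at most $Kk^{-1-b_i}$ if $b_i>0$, and at most $Kk^{-1-b}$ if $b_i=0$. In both cases it is at most $Kk^{-1-b/2}\sqrt{w_{k,i}}$. Hence, by (3.3),
$$\begin{aligned}\|\Phi_{k+1}x_k-\Phi_kx_k\|&\le2|\alpha_{k+1}-\alpha_k|+\sum_{i\ge1}|w_{k+1,i}-w_{k,i}|\,\|S_iu_k-u_k\|\\&\le Kk^{-1}\alpha_k+Kk^{-1-b/2}\sqrt{\sigma_k}\le Kk^{\gamma-1}\sigma_k.\end{aligned}$$
The last step uses $\sigma_k\ge\alpha_k$, which gives $\sqrt{\sigma_k}\le k^{a/2}\sigma_k$. Since $\alpha_{k+1}\ge\alpha_k/2$,
$$\|x_{k+2}-x_{k+1}\|\le\big(1-\tfrac{1-\rho}2\alpha_k\big)\|x_{k+1}-x_k\|+Kk^{\gamma-1}\sigma_k.$$
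Lemma 2.2 completes the proof. □

For $z\in B$ and real $t\ge1$, put $b_0=0$ and
$$R_0(z)=\|z-T_rz\|+\|z-Qz\|+\|z-Tz\|,\quad R_i(z)=\|z-S_iz\|,\quad E_t(z)=\sum_{i=0}^Nt^{a-b_i}R_i(z).$$

**Lemma 3.3.** *For a normalized problem and $z\in B$,*
$$\|p_k-z\|^2\le\|x_k-z\|^2+4\alpha_kE_k(z),\qquad\|x_{k+1}-z\|^2\le\|y_k-z\|^2+4\alpha_kE_k(z).\tag{3.4}$$
*Moreover,*
$$\alpha_kE_t(y_k)\le K(t^2/k)^\theta\sigma_k\quad\text{whenever }1\le t\le\sqrt k.\tag{3.5}$$

*Proof.* If $V$ is nonexpansive, then $\|VV'z-z\|\le\|V'z-z\|+\|Vz-z\|$. Thus each of the nonexpansive mappings $UW_kT_r$ and $M$ moves $z$ by at most $\alpha_kE_k(z)$. As $B$ has diameter at most $2$, (3.4) follows.

By (3.3), the points $x_k,u_k,q_k,Qq_k$ are within $K\sqrt{\sigma_k}$ of one another. So are $p_k,Mp_k,y_k,x_{k+1}$, because $\|y_k-p_k\|\le2\alpha_k$. Lemma 3.2 joins the two groups, since $k^{\gamma-1}\le\sqrt{\alpha_k}\le\sqrt{\sigma_k}$. Each residual is Lipschitz and $p_k=TQq_k$, so (3.3) yields
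$$R_i(y_k)\le Kk^{b_i/2}\sqrt{\sigma_k}\le Kk^{(b_i-a)/2}\sigma_k/\alpha_k,\quad i=0,\dots,N.$$
Multiplying by $t^{a-b_i}$ and summing gives (3.5). □

We now prepare the examples. Fix $i_0$ with $b_{i_0}=b$. A *rotation problem* is one in which

- $C=H$ is finite-dimensional, $F=h=0$, $A=0$, and $S_i=I$ for $i\ne i_0$;
- $T$ and $S:=S_{i_0}$ are orthogonal, with $\mathrm{Fix}(T)\cap\mathrm{Fix}(S)=\{0\}$;
- $f\equiv e_0$ and $x_2=e_0$ for a unit vector $e_0$.

Such a problem is normalized, $x^*=0$, and $\Phi_k$ is a $(1-\alpha_k)$-contraction of $H$. Complex spaces are regarded as real ones.

Write $w_k=w_{k,i_0}$. Its defining formula extends to a smooth function $w(t)$ of real $t\ge2$. For some $c_0>0$,
$$w(t)\sim c_0t^{-b},\qquad w'(t)\sim-bc_0t^{-b-1}\qquad(t\to\infty).\tag{3.6}$$

**Lemma 3.4.** *In a rotation problem, let $T=\exp(X/(1+\beta))$ and $S=\exp Y$, where $X,Y$ are skew-adjoint of norm at most $1$. Then, for $\|z\|\le2$,*
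$$\|\Phi_kz-z-\alpha_k(e_0-z)-(X+w_kY)z\|\le K\big(\alpha_k^2+\|X\|^2+w_k\|Y\|^2\big).$$

*Proof.* We have $\Phi_kz=\alpha_kMe_0+(1-\alpha_k)MTW_kz$, where
$$M=I+O(\|X\|),\qquad MT=I+X+O(\|X\|^2),\qquad W_k=I+w_kY+O(w_k\|Y\|^2).$$
Expand, and bound each product of two of $\alpha_k$, $\|X\|$, $w_k\|Y\|$ by the sum of their squares. □

For $0<\eta\le\frac16$ and an integer $m$, put $\tau=m^{1-a}$ and
$$s(t)=\frac\tau b\Big(1-\frac{w(m+m^at)}{w(m)}\Big),\qquad k(t)=m+\lfloor m^at\rfloor,\qquad0\le t\le\eta\tau.$$
Then $m\le k(t)\le2m$ and $s(0)=0$. By (3.6), $s'(t)=(1+t/\tau)^{-b-1}(1+o(1))$ uniformly as $m\to\infty$. So, for large $m$,
$$|s'(t)-1|\le3\eta\le\tfrac12.\tag{3.7}$$

**Lemma 3.5.** *Let $m$ be sufficiently large in terms of $\eta$ and the parameters. Let $e_0$ be a unit vector and $G_0,G_1$ Hermitian matrices with*
$$\ker G_0\cap\ker G_1=\{0\},\qquad\|G_0\|\le\eta m^\gamma,\qquad\tau\|G_1\|\le\eta m^\gamma.$$
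*Put $G(t)=G_0+s(t)G_1$. There is a rotation problem for which the solution of*
$$\dot v=e_0-v-\mathrm iG(t)v,\qquad v(0)=x_m,\tag{3.8}$$
*satisfies $\|v(t)\|\le1$ and $\|x_{k(t)}-v(t)\|\le K\eta$ for $0\le t\le\eta\tau$.*

*Proof.* Define $T,S$ as in Lemma 3.4, with
$$X=-\mathrm i\alpha_m\Big(G_0+\frac\tau bG_1\Big),\qquad Y=\frac{\mathrm i\alpha_m\tau}{bw_m}G_1.$$
Then $\|X\|\le K\eta m^{\gamma-a}$ and $\|Y\|\le K\eta m^{-\gamma}$. Both are less than $1$ for large $m$, so $\mathrm{Fix}(T)\cap\mathrm{Fix}(S)=\ker X\cap\ker Y=\{0\}$.

For $m\le k\le(1+\eta)m$ we have
$$X+w_kY=-\mathrm i\alpha_mG((k-m)\alpha_m),\qquad0\le\alpha_m-\alpha_k\le\eta\alpha_k,$$
and the error in Lemma 3.4 is at most $K\alpha_k(m^{-b}+\eta^2)$.

Lemma 2.3(ii) with $z=0$ gives $\|v\|\le1$. Hence $\|\dot v\|\le Km^\gamma$ and $\|\ddot v\|\le Km^{2\gamma}$. An Euler step of length $\alpha_m$ for (3.8) therefore has error at most $K\alpha_m^2m^{2\gamma}=K\alpha_mm^{-b}$.

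It follows that $z_k=v((k-m)\alpha_m)$ satisfies $\|z_{k+1}-\Phi_kz_k\|\le K\eta\alpha_k$ for large $m$. Lemma 2.3(i) gives $\|x_k-z_k\|\le K\eta$. Finally, $\|v(t)-z_{k(t)}\|\le Km^{\gamma-a}\le\eta$. □

We apply Lemma 3.5 to the following matrices. Given $\Lambda,L,g>0$, let $J=\lfloor\eta\tau/(2L)\rfloor$ and let $e_0,\dots,e_J$ be the standard basis of $\mathbf C^{J+1}$. For $1\le j\le J$ set
$$G_0e_0=g\sum_{l=1}^Je_l,\qquad G_0e_j=ge_0-j\Lambda Le_j,\qquad G_1e_0=0,\qquad G_1e_j=\Lambda e_j.\tag{3.9}$$
Thus $G(t)e_j=ge_0+d_j(t)e_j$, where $d_j(t)=\Lambda(s(t)-jL)$. For $J\ge1$ the kernels meet only in $0$, and $\|G_0\|\le J\Lambda L+g\sqrt J$. So Lemma 3.5 applies for large $m$ provided that
$$\Lambda\tau\le\eta m^\gamma,\qquad g\sqrt J=o(m^\gamma),\qquad J\to\infty.\tag{3.10}$$

By (3.7), the range of $s$ contains $[0,JL]$. Define $t_j$ by $s(t_j)=jL$. Call $j$ *central* if $J/3\le j\le2J/3$; for large $J$ there are at least $J/4$ central indices. If $j$ is central and $|s(t)-jL|\le L/2$, then
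$$\Big|\sum_{l\ne j}\frac1{d_l(t)}\Big|+\Big(\sum_{l\ne j}\frac1{d_l(t)^2}\Big)^{1/2}\le\frac{K_0}{\Lambda L},\tag{3.11}$$
where $l$ runs over $\{1,\dots,J\}\setminus\{j\}$ and $K_0$ is an absolute constant. Indeed, $d_l=\Lambda L(\vartheta+j-l)$ with $|\vartheta|\le\frac12$, which bounds the second sum. In the first sum, the terms $l=j\pm k$ add up to $2\vartheta/(\Lambda L(\vartheta^2-k^2))$. At most $J$ terms are unpaired, and each has $|l-j|\ge J/3$.

The last lemma describes what happens when some $d_j$ passes through zero quickly.

**Lemma 3.6.** *Let $\kappa>0$ be sufficiently small, let $\Lambda$ be sufficiently large in terms of $\kappa$, and put $g=\kappa\sqrt\Lambda$. Let $d$ be a real $C^1$ function and $\xi,y$ complex $C^1$ functions on $[-1/\kappa,2]$. Suppose that $d(0)=0$, $|\dot d-\Lambda|\le\kappa^2\Lambda$, $|\xi|\le2$, $|y|\le2$, and*
$$|\dot\xi-1+\xi+\mathrm igy|\le\kappa^2,\qquad|\dot y+y+\mathrm idy+\mathrm ig\xi|\le\kappa^2.$$
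*Then there are times $1\le t^{(0)}<\dots<t^{(P)}\le2$, with $P\ge\Lambda/7$, such that $|y(t^{(l)})-y(t^{(l-1)})|\ge\kappa/3$ for $1\le l\le P$.*

*Proof.* All implied constants in this proof are absolute. Put $t_*=\kappa^{-1/3}\Lambda^{-1/2}$; we may assume $t_*\le\kappa^2$. For $|t|\ge t_*$ let $\phi=g/d$. Since $|d(t)|\ge\Lambda|t|/2$,
$$|\phi|\le2\kappa^{4/3},\qquad|g\phi|\le\frac{2\kappa^2}{|t|},\qquad\int_{|t|\ge t_*}(g\phi^2+|\dot\phi|)\,dt=O\Big(\frac\kappa{\sqrt\Lambda\,t_*}\Big)=O(\kappa^{4/3}).$$
Direct differentiation shows that $\xi_1=\xi-\phi y$ and $y_1=y+\phi\xi$ satisfy
$$\begin{aligned}\dot\xi_1&=1-(1-\mathrm ig\phi)\xi_1+\big[(\mathrm ig\phi^2-\dot\phi)y+O(\kappa^2)\big],\\ \dot y_1&=-(1+\mathrm id+\mathrm ig\phi)y_1+\big[(\mathrm ig\phi^2+\dot\phi)\xi+\phi+O(\kappa^2)\big].\end{aligned}\tag{3.12}$$
Since $d$ and $g\phi$ are real, the solutions of both homogeneous equations have modulus proportional to $\mathrm e^{-t}$. So on either side of $[-t_*,t_*]$, the bracketed terms contribute $O(\kappa^{4/3})$ to the variation of constants formula.

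*Before the crossing.* The second equation gives
$$y(-t_*)=O(\mathrm e^{-1/\kappa})+O(\kappa^{4/3})=O(\kappa^{4/3}).$$
On $[-1/\kappa,-\kappa]$ we have $|g\phi|\le2\kappa$, so the first equation gives $\xi_1(-\kappa)=1+O(\kappa)$. On $[-\kappa,-t_*]$ the modulus of $\xi_1$ changes by $O(\kappa)$. Hence $|\xi(-t_*)|=1+O(\kappa)$.

*During the crossing.* Put $\Theta(t)=\int_0^td$. On all of $[-1/\kappa,2]$,
$$\frac{d}{dt}\big(\mathrm e^{\mathrm i\Theta}y\big)=-\mathrm ig\,\mathrm e^{\mathrm i\Theta}\xi+O(1).\tag{3.13}$$
Note that $gt_*=\kappa^{2/3}$ and $|\dot\xi|\le2g+4$. For $|t|\le t_*$ we therefore have $\xi(t)=\xi(-t_*)+O(\kappa^{2/3})$, and also $\Theta(t)=\Lambda t^2/2+O(\kappa^{4/3})$. Integrating (3.13) and using the Fresnel integral, we obtain
$$|y(t_*)|=\kappa\,|\xi(-t_*)|\,\Big|\int_{-\kappa^{-1/3}}^{\kappa^{-1/3}}\mathrm e^{\mathrm ix^2/2}\,dx\Big|+O(\kappa^{4/3})=\sqrt{2\pi}\,\kappa+O(\kappa^{4/3}).$$

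*After the crossing.* By the second equation in (3.12), for $1\le t\le2$ and small $\kappa$,
$$|y(t)|=\mathrm e^{t_*-t}|y(t_*)|+O(\kappa^{4/3})\ge\kappa/4.$$
On $[1,2]$ we have $\dot\Theta\ge\Lambda/2$. Define $t^{(l)}$ by $\Theta(t^{(l)})=\Theta(1)+l\pi$ for $0\le l\le P=\lfloor\Lambda/(2\pi)\rfloor$. Consecutive times differ by at most $2\pi/\Lambda$. Hence (3.13) gives $y(t^{(l)})=-y(t^{(l-1)})+O(\Lambda^{-1/2})$, and the conclusion follows for large $\Lambda$. □

We can now prove the three main theorems.

**Theorem 3.7.** *Let $0<\varepsilon<\frac12$.*

(i) *Every normalized problem satisfies $\mathrm{Rel}_\varepsilon(n)\le K(1-2\varepsilon)^{-1}n^{\min\{\gamma,1-a\}}$.*

(ii) *There is $c_\varepsilon>0$, depending on $\varepsilon$ and the parameters, such that for every large $n$ some rotation problem satisfies $\mathrm{Rel}_\varepsilon(n)\ge c_\varepsilon n^{\min\{\gamma,1-a\}}$. These relapses occur between times $\lfloor n/2\rfloor$ and $n$, and each ends within $\varepsilon$ of the starting point.*

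*Proof.* (i) Each relapse increases $\|x_k\|$ by at least $1-2\varepsilon$. We have $\|x_{k+1}\|\le\|y_k\|\le\|x_k\|+\alpha_k$. Together with Lemma 3.2, this gives
$$\|x_{k+1}\|-\|x_k\|\le K\min\{k^{\gamma-1},k^{-a}\}.$$
Summing over the steps that belong to relapses proves (i).

(ii) Let $m=\lfloor n/2\rfloor$. In (3.9) take
$$\Lambda=\eta\min\{1,m^\gamma/\tau\},\qquad g=\eta^{-1},\qquad L=\eta^{-3}\Lambda^{-1}.$$
Then $J=\lfloor\frac12\eta^5m^{\min\{\gamma,1-a\}}\rfloor$ and (3.10) holds. Let $j$ be central, and define $t_j'$ by $s(t_j')=(j+\frac12)L$. We compare $v$ with constant vectors on the intervals of length $\log(1/\eta)$ ending at $t_j$ and at $t'_j$. These intervals lie in $[0,\eta\tau]$. On each of them, $\Lambda s(t)$ varies by at most $2\eta\log(1/\eta)\le1$.

On the first interval $|d_j|\le1$, and $z=-\mathrm i\eta e_j$ satisfies
$$\|e_0-z-\mathrm iG(t)z\|=\|z+\eta d_j(t)e_j\|\le2\eta.$$
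By Lemma 2.3(ii), $\|v(t_j)\|\le5\eta$.

On the second interval take $z'=e_0-g\sum_{l=1}^Je_l/d_l(t_j')$. From (3.11) and $d_j(t_j')=\Lambda L/2$,
$$\|z'-e_0\|\le K\eta^2,\qquad\|G(t_j')z'\|=g^2\Big|\sum_{l=1}^J\frac1{d_l(t_j')}\Big|\le K\eta.$$
Since $G_1e_0=0$, we also have $\|(G(t)-G(t_j'))z'\|\le\|z'-e_0\|$ there. Lemma 2.3(ii) gives $\|v(t_j')-e_0\|\le K\eta$.

By Lemma 3.5, $\|x_{k(t_j)}\|\le K\eta$ and $\|x_{k(t_j')}-e_0\|\le K\eta$. Choose $\eta$ with $K\eta\le\varepsilon$. As $t_j<t_j'<t_{j+1}$, there are at least $J/4$ relapses. □

When $\gamma>1-a$, there are too few relapses to account for the bound in Lemma 3.2. That bound is sharp nevertheless.

**Theorem 3.8.** (i) *Every normalized problem satisfies $\ell(n)\le Kn^\gamma$ and $\mathrm{Fl}_\varepsilon(n)\le K\varepsilon^{-1}n^\gamma$ for all $\varepsilon>0$.*

(ii) *There is an absolute constant $\varepsilon_0>0$ such that, for every large $n$, some rotation problem satisfies*
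$$\mathrm{Fl}_{\varepsilon_0}(n)\ge cn^\gamma,\qquad\ell(n)\ge cn^\gamma,\qquad\max_{\lfloor n/2\rfloor\le k<n}\|x_{k+1}-x_k\|\ge cn^{\gamma-1}.$$

*Proof.* Part (i) follows from Lemma 3.2. For (ii), it suffices to produce $cn^\gamma$ fluctuations of size $\varepsilon_0$ between $m=\lfloor n/2\rfloor$ and $n$. If $\gamma\le1-a$, Theorem 3.7(ii) with $\varepsilon=\frac14$ does this for any $\varepsilon_0\le\frac12$.

Let $\gamma>1-a$. Fix a small absolute $\kappa$. Then fix $\eta$ so that $3\eta\le\kappa^2$ and the error $K\eta$ in Lemma 3.5 is at most $\kappa/12$. In (3.9) take
$$\Lambda=\eta m^\gamma/\tau,\qquad g=\kappa\sqrt\Lambda,\qquad L=4/\kappa.$$
Then $\Lambda\to\infty$, $J\to\infty$ and $g^2J\le m^\gamma$, so (3.10) holds. In coordinates, (3.8) reads
$$\dot v_0=1-v_0-\mathrm ig\sum_{l=1}^Jv_l,\qquad\dot v_l=-v_l-\mathrm id_lv_l-\mathrm igv_0.$$

Let $j$ be central. On $[t_j-1/\kappa,t_j+2]$ we have $|s(t)-jL|\le L/2$. With sums as in (3.11), put
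$$y=v_j,\qquad\xi=v_0-g\sum_{l\ne j}\frac{v_l}{d_l}.$$
Differentiation gives
$$\begin{aligned}\dot\xi-1+\xi+\mathrm igy&=\mathrm ig^2v_0\sum_{l\ne j}\frac1{d_l}+g\Lambda s'\sum_{l\ne j}\frac{v_l}{d_l^2},\\ \dot y+y+\mathrm id_jy+\mathrm ig\xi&=-\mathrm ig^2\sum_{l\ne j}\frac{v_l}{d_l}.\end{aligned}$$
By (3.11) and $\|v\|\le1$, both right-hand sides have modulus at most $K_0\kappa^3/4+O(\Lambda^{-1/2})$. This is at most $\kappa^2$ when $\kappa\le1/K_0$ and $m$ is large. Also $|\xi-v_0|=O(\Lambda^{-1/2})$, and $|\dot d_j-\Lambda|\le\kappa^2\Lambda$ by (3.7).

Thus Lemma 3.6 applies after translating time by $t_j$. It gives at least $\Lambda/7$ jumps of $v$ of size $\kappa/3$ in $[t_j+1,t_j+2]$. By Lemma 3.5, each yields a fluctuation of $\{x_k\}$ of size at least $\varepsilon_0:=\kappa/6$. These intervals are disjoint for different $j$, so the total number is at least $J\Lambda/28\ge cm^\gamma$. □

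**Theorem 3.9.** (i) *For every normalized problem, $x_n\to x^*$ strongly. If $m\ge2$ and $\|x_k-x^*\|\le\delta$ for $m\le k\le2m$, then*
$$\|x_n-x^*\|^2\le K\big(\delta+m^{-a}+(m^2/n)^\theta\big),\quad\forall n\ge m^2.$$

(ii) *For every $\varepsilon>0$ there is $K_\varepsilon$, depending on $\varepsilon$ and the parameters, such that for every large $n$ some rotation problem in $\mathbf R^3$ satisfies*
$$\|x_k-x^*\|\le\varepsilon\quad\text{for }K_\varepsilon\sqrt n\le k\le n/K_\varepsilon,\qquad\|x_n-x_2\|\le\varepsilon.$$
*In particular, $m^2$ cannot be replaced in* (i) *by a smaller power of $m$.*

*Proof.* (i) Separating the term $\alpha_kf(0)$ in $y_k$, we get
$$\|x_{k+1}\|^2\le\|y_k\|^2\le(1-(1-\rho)\alpha_k)\|x_k\|^2+2\alpha_k\langle f(0),y_k\rangle.$$
Suppose that, for some $\zeta,D\ge0$ and $t\ge1$,
$$\langle f(0),z\rangle\le\zeta+DE_t(z),\quad\forall z\in B.\tag{3.14}$$
Then (3.5) and Lemma 2.2 give
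$$\|x_n\|^2\le K\big(\zeta+D(t^2/n)^\theta+n^{-2}\big),\quad\forall n\ge\max\{4,2t^2\}.\tag{3.15}$$

For $t=1$ and any $\zeta>0$, (3.14) holds with some $D$ depending on the problem. Otherwise there would be $z_j\in B$ with $E_1(z_j)\to0$ and $\langle f(0),z_j\rangle>\zeta$. By Lemma 2.1, a weak cluster point of $\{z_j\}$ would lie in $\Omega$, contradicting $P_\Omega f(0)=0$. Hence $x_n\to0$.

Now let $\|x_k\|\le\delta$ for $m\le k\le2m$. Then $\|q_k\|,\|p_k\|\le\delta$ for these $k$, and for $z\in B$,
$$\begin{aligned}\|y_k-z\|^2&\le\|p_k-z\|^2+2\alpha_k\langle f(q_k)-p_k,p_k-z\rangle+4\alpha_k^2\\&\le\|p_k-z\|^2-2\alpha_k\langle f(0),z\rangle+10\alpha_k\delta+4\alpha_k^2.\end{aligned}$$
By (3.4) and $E_k\le2E_m$,
$$2\alpha_k\langle f(0),z\rangle\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+K\alpha_k\big(\delta+m^{-a}+E_m(z)\big).$$
Sum over $m\le k<2m$. The telescoping part is at most $8\delta$, and $\sum\alpha_k\ge\frac12$. So (3.14) holds with $t=m$, $\zeta=K(\delta+m^{-a})$ and $D=K$. Now (3.15) proves the claim for $n\ge2m^2$. For $m^2\le n<2m^2$ it follows from $\|x_n\|\le1$.

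(ii) Let $e_0,e_1$ be orthonormal in $\mathbf R^3$ and let $\eta>0$ be small. Define $T,S$ as in Lemma 3.4, with
$$Xz=w_nn^{-\gamma}e_0\times z,\qquad Yz=\eta n^{-\gamma}e_1\times z.$$
They are nontrivial rotations about different axes, so $\Omega=\{0\}$. We have $(X+w_kY)z=\omega_k\times z$, where $\omega_k=n^{-\gamma}(w_ne_0+\eta w_ke_1)$. Put
$$\hat\omega_k=\frac{\omega_k}{\|\omega_k\|},\qquad\chi_k=\frac{\alpha_k}{\|\omega_k\|},\qquad z_k=\langle e_0,\hat\omega_k\rangle\hat\omega_k+\chi_k\,\hat\omega_k\times e_0.$$

Let $k_0=\lceil\eta^{-1/\gamma}\sqrt n\rceil$ and $k_0\le k\le n$. Then $\chi_k\le K\eta^{-1}(n/k^2)^\gamma\le K\eta$, so $\|z_k\|\le2$. The vector triple product formula gives
$$\alpha_k(e_0-z_k)+\omega_k\times z_k=-\alpha_k\chi_k\,\hat\omega_k\times e_0.$$
By (3.6), $\|\omega_{k+1}-\omega_k\|\le K\|\omega_k\|/k$, so $\|z_{k+1}-z_k\|\le K/k$. The error in Lemma 3.4 is at most $K\alpha_k(\alpha_k+n^{-b}+\eta^2)$. For large $n$ it follows that $\|z_{k+1}-\Phi_kz_k\|\le K\eta\alpha_k$.

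Since $\sum_{k_0\le k<2k_0}\alpha_k\to\infty$, Lemma 2.3(i) yields
$$\|x_k-\langle e_0,\hat\omega_k\rangle\hat\omega_k\|\le K\eta,\qquad2k_0\le k\le n.$$
If $k\le\eta^{2/b}n$, then $0\le\langle e_0,\hat\omega_k\rangle\le w_n/(\eta w_k)\le K\eta$. On the other hand, $\|\hat\omega_n-e_0\|\le\eta$. Choosing $\eta$ small in terms of $\varepsilon$ gives the required problem. For the last assertion, take $\delta=\varepsilon$ small and $m=\lceil K_\varepsilon\sqrt n\rceil$, and let $n\to\infty$. □

**Remark 3.10.** The orders above are unchanged if the constant parameters are perturbed by $O(n^{-2})$ within their ranges. Indeed, $P_C(x-\lambda Ax)$ is the resolvent at $x$ of the bifunction $(z,y)\mapsto\langle Ax,y-z\rangle$, so (2.1) controls the dependence on both $r$ and $\lambda$. Thus $\Phi_n$ changes by $O(n^{-2})$ uniformly on $B$. By Lemma 2.2 with $\sigma_k=\alpha_k$, the iterates change by $O(n^{a-2})$, which is summable and $o(n^{\gamma-1})$.

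This covers the example in [3, Remark 3.9], where $\alpha_n=n^{-1/2}$, $\beta_{n,1}=n^{-1/4}$ and $\beta_{n,3}=n^{-1/3}$. There the worst-case steps have order $n^{-7/8}$, and the length, the fluctuations and the relapses all have order $n^{1/8}$.

**Remark 3.11.** Our results compare with [3] as follows.

(a) For power weights, the recursion (3.10) of [3] yields steps of size $O(n^{2\gamma-1})$. Lemma 3.2 halves the resulting exponent of the length, and Theorem 3.8 shows that no further uniform gain is possible.

(b) For $N=1$ and $\beta>0$, the hypotheses of Theorem 1.1 hold whenever $a+b\le1$. Both regimes occur in this range. For example, $a=\frac45$ and $b=\frac1{10}$ give order $n^{7/20}$ for fluctuations but only $n^{1/5}$ for relapses.

(c) If all the weights $\beta_{n,i}$ are constant, then $W_n$ is constant and the proof of Lemma 3.2 gives $\ell(n)\le K\log n$. The polynomial growth is therefore caused by the vanishing weights.

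(d) Since $\beta=0$ is allowed, the lower bounds also hold for the schemes of [13, 18] with these parameters.

## 4. Applications

The examples above depend on $n$. They can be combined into a single problem for which the analogue of Theorem 1.2 fails with every exponent.

**Theorem 4.1.** *Let $0<\delta_n\to0$. There is a normalized problem in $\ell^2$, with $T$ and all $S_i$ orthogonal, $f$ constant, $A=0$ and $F=h=0$, such that $\ell(n)\ge\delta_nn^\gamma$ for infinitely many $n$ and*
$$\sup_{k_1<k_2<\cdots}\ \sum_l\|x_{k_{l+1}}-x_{k_l}\|^p=\infty,\quad\forall p\in[1,\infty).$$

*Proof.* With $c$ as in Theorem 3.8(ii), choose large $n_1<n_2<\cdots$ such that $c2^{-j/2}\ge\delta_{n_j}$ and $cn_j^\gamma\ge2^{j^2}$. Form the orthogonal sum of the corresponding rotation problems. Take $\bigoplus_{j\ge1}2^{-j/2}e_0^{(j)}$ as both the starting point and the value of $f$.

By linearity, the $j$th component of $\{x_k\}$ is $2^{-j/2}$ times the sequence of the $j$th problem. Hence $\ell(n_j)\ge\delta_{n_j}n_j^\gamma$, and the supremum is at least $2^{j^2}(\varepsilon_02^{-j/2})^p$ for every $j$. □

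For constant $f$, a square-sum inequality does survive on widely separated intervals. The proof uses a bounded monotone quantity, in the spirit of [6, 9] and [1, Section 4].

**Theorem 4.2.** *Consider a normalized problem with $f$ constant. If $2\le m_j\le n_j$ and $n_j^2\le m_{j+1}$ for all $j\ge1$, then*
$$\sum_j\|x_{n_j}-x_{m_j}\|^2\le K.$$

*Proof.* Let $f\equiv\bar f$, and put $\varphi(t)=\inf_{z\in B}\{\|\bar f-z\|^2+8E_t(z)\}$ for $t\ge1$. This function is nondecreasing, and taking $z=0$ shows that $0\le\varphi\le1$. From (2.2), (3.4) and $\bar f-y_k=(1-\alpha_k)(\bar f-p_k)$, we get
$$\|x_{k+1}-z\|^2\le(1-\alpha_k)\|x_k-z\|^2+\alpha_k\big(\|\bar f-z\|^2+8E_k(z)-\|\bar f-y_k\|^2\big).$$

Let $8\le m\le n$, and choose $z\in B$ with $\|\bar f-z\|^2+8E_n(z)\le\varphi(n)+m^{-2}$. We also have $\|\bar f-y_k\|^2\ge\varphi(m^{1/3})-8E_{m^{1/3}}(y_k)$. By (3.5), for $m/2\le k<n$ the last term of the recursion is at most
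$$\big(\varphi(n)-\varphi(m^{1/3})+Km^{-\theta/3}\big)\sigma_k.$$
Applying Lemma 2.2 at the times $m$ and $n$, we obtain
$$\|x_n-x_m\|^2\le K\big(\varphi(n)-\varphi(m^{1/3})+m^{-\theta/3}\big).$$
After enlarging $K$, this also holds for $2\le m<8$.

Now $m_{j+2}^{1/3}\ge n_j$, so $\sum_j(\varphi(n_j)-\varphi(m_j^{1/3}))\le2$. Since $m_j\ge2^{2^{j-1}}$, we also have $\sum_jm_j^{-\theta/3}\le K$. □

**Remark 4.3.** For constant $f$, one can search as follows for an index $m$ after which all iterates stay within $\varepsilon$ of $x_m$. Start with the guess $m=2$. Whenever some $n>m$ has $\|x_n-x_m\|\ge\varepsilon$, replace the guess by $n^2$. By Theorem 4.2, a normalized problem needs at most $K\varepsilon^{-2}$ revisions.

This is effective learnability in the sense of Kohlenbach and Safarik [11], who showed that it is weaker than an effective fluctuation bound. By Theorem 3.8, scheme (1.2) separates the uniform versions of the two notions: the number of revisions is bounded independently of the problem, while the number of fluctuations is not.

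Finally, the lower bounds do not require isometries. They also hold for systems of variational inequalities of the kind treated in [3, Section 4].

**Theorem 4.4.** *Parts* (ii) *of Theorems 3.7–3.9 remain true if rotation problems are modified as follows: $T=I$ and $S_{i_0}=P_C(I-\lambda A_1)$, where $A$ and $A_1$ are linear $\nu$-inverse strongly monotone operators with $\mathrm{VI}(C,A)\cap\mathrm{VI}(C,A_1)=\{0\}$.*

*Proof.* Given the matrices $X,Y$ of any of the constructions, put
$$A=\frac1{2\nu}\Big(I-\exp\frac{2\nu X}{\lambda(1+\beta)}\Big),\qquad A_1=\frac1{2\nu}\Big(I-\exp\frac{2\nu Y}\lambda\Big).$$
These operators are $\nu$-inverse strongly monotone because the exponentials are orthogonal. In every construction $\|X\|,\|Y\|\to0$ as $n\to\infty$. Hence $\Omega=\ker X\cap\ker Y=\{0\}$ for large $n$.

The mappings $U$ and $S_{i_0}$ are nonexpansive, with
$$U=I+\frac X{1+\beta}+O(\|X\|^2),\qquad S_{i_0}=I+Y+O(\|Y\|^2).$$
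So $\Phi_k$ is still a $(1-\alpha_k)$-contraction and Lemma 3.4 still holds. The constructions use no other property of the mappings. □
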